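# Consensus ALADIN without Line Search: The Exact Window of Hessian Approximations and the Cycles beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus ALADIN (C-ALADIN) [1] lets the master choose a Hessian approximation for every agent in every round. We ask which choices are safe when full steps are always taken. Let the local objectives have curvature between $\mu$ and $L$, where $\mu$ may be negative, and let $\rho$ be the penalty parameter. We prove that the safe eigenvalues form exactly the interval
$$\frac{\rho L}{L+2\rho}<\beta<\rho+2\mu .$$
If all spectra stay in a compact part of this window, C-ALADIN converges globally, however the matrices vary across agents and rounds. Every value outside the window fails on a quadratic problem. It follows that exact Hessians are globally safe for condition numbers below $4$, and that $4$ is sharp. We also obtain a full-step variant that converges globally on non-convex problems and is locally quadratic. The choice $\beta=\rho$, called Reduced Consensus ALADIN, lies outside the window for non-convex objectives. We show that it finds stationary points of a different, mirrored objective. It can therefore return a wrong model for arbitrarily large $\rho$, even when the total objective is strongly convex.

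## 1 Introduction

Distributed consensus problems arise in control, power systems and federated learning. They have the form
$$\min_{x_i,z\in\mathbb R^n}\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad x_i=z\ \,|\,\lambda_i, \tag{1}$$
where only agent $i$ knows $f_i$. This paper studies the global behavior of C-ALADIN on Problem (1) when the $f_i$ are smooth and possibly non-convex.

### 1.1 The Road to a Safe Window

ALADIN [2] alternates local proximal solves with a coordinating quadratic program (QP). Du and Wang [1] specialized it to Problem (1). In their method the proximal term keeps a fixed weight $\rho$, while the QP uses matrices $B_i$ that may change in every round, for instance by BFGS updates. They remark that neither a line search nor a trust region is required.

The known global theory does not cover this iteration. It freezes the matrices [3], [4], [5], allows finitely many updates [6], or adds a globalization routine [2], [7]. As explained in [6], the obstacle is that the known Lyapunov function depends on the $B_i$. This leads to our question:

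*How much freedom in the matrices $B_i$ does full-step C-ALADIN tolerate?*

### 1.2 Beyond the Window

The simplest choice, $B_i=\rho I$, gives Reduced Consensus ALADIN, on which the federated method of [1] is built. On non-convex problems it turns out to be unsafe, so we also determine what it computes.

Our contributions are as follows.

a) We construct a Lyapunov function for C-ALADIN that does not depend on the $B_i$.

b) We determine the exact window of safe eigenvalues (Theorems 1 and 2). For exact Hessians this gives the sharp condition number $4$ (Corollary 1).

c) We give a full-step variant that is globally convergent on non-convex problems and locally quadratic (Theorem 3). Its master uses no function values and rejects no step.

d) We show that Reduced Consensus ALADIN is asymptotically two-periodic, and we identify the objective behind its cycles (Theorem 4). This disproves the claim in [1, Section 5.3 and Appendix H, case d] that a large $\rho$ ensures local convergence.

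### 1.3 Organization

Section 2 gives preliminaries and Section 3 introduces the Lyapunov function. Section 4 contains the convergence theory, and Section 5 presents a case study. Section 6 reviews related work and Section 7 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 C-ALADIN in a Nutshell

A differentiable function $h$ has *curvature in* $[a,b]$ if $h-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-h$ are convex. The following holds throughout.

**Assumption 1.** Every $f_i$ has curvature in $[\mu,L]$, where $\mu<L$ and $L>0$. The penalty satisfies $\rho>\max\{0,-\mu\}$. The function $F(z)=\sum_i f_i(z)$ has a finite infimum $F_*$.

Starting from $(z^0,\lambda^0)$ with $\sum_i\lambda_i^0=0$, C-ALADIN iterates
$$
\begin{aligned}
x_i^k&=\arg\min_{x_i}\ f_i(x_i)+(\lambda_i^k)^\top x_i+\tfrac\rho2\|x_i-z^k\|^2,\\
g_i^k&=\rho(z^k-x_i^k)-\lambda_i^k=\nabla f_i(x_i^k),\\
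z^{k+1}&=\Big(\sum_iB_i^k\Big)^{-1}\sum_i\big(B_i^kx_i^k-g_i^k\big),\\
\lambda_i^{k+1}&=B_i^k(x_i^k-z^{k+1})-g_i^k .
\end{aligned}\tag{2}
$$
The $B_i^k$ are symmetric, with $B_i^k\succ-\rho I$ and $\sum_iB_i^k\succ0$. The iteration preserves $\sum_i\lambda_i^k=0$.

We measure progress by the residual
$$R_k=\sum_i\|x_i^k-z^k\|^2 .$$
The gradient of $f_i+\frac\rho2\|\cdot\|^2$ is $(L+\rho)$-Lipschitz. Hence $R_k$ controls the optimality conditions:
$$\sum_i\|\nabla f_i(z^k)+\lambda_i^k\|^2\le(L+\rho)^2R_k,\qquad \|\nabla F(z^k)\|^2\le N(L+\rho)^2R_k. \tag{3}$$

### 2.2 A Change of Variables

We stack the $x_i,g_i,\lambda_i$ into $x,g,\lambda\in\mathbb R^{Nn}$. Put $\mathbf z=(z,\dots,z)$, $f(x)=\sum_if_i(x_i)$ and $B=\operatorname{diag}(B_i)$. Let $P$ be the orthogonal projector onto the consensus subspace, and let $S=2P-I$ be the reflection through it. A superscript $+$ denotes the next round.

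The state $(z,\lambda)$ is in one-to-one correspondence with
$$u=\mathbf z-\lambda/\rho=x+g/\rho,\qquad\text{and}\qquad Su=\mathbf z+\lambda/\rho.$$
Define
$$\varphi(u)=\tfrac12\|u\|^2-\tfrac2\rho\min_y\Big\{f(y)+\tfrac\rho2\|y-u\|^2\Big\}.$$
The minimum is attained at $y=x$, and $\nabla\varphi(u)=2x-u=x-g/\rho$.

Let $\gamma(t)=(\rho-t)/(\rho+t)$. This function is decreasing on $t>-\rho$, and we also apply it to symmetric matrices. Set
$$c=\frac{\gamma(\mu)+\gamma(L)}2=\frac{\rho^2-\mu L}{(\rho+\mu)(\rho+L)},\qquad w=\frac{\gamma(\mu)-\gamma(L)}2=\frac{\rho(L-\mu)}{(\rho+\mu)(\rho+L)}.$$

The next lemma is the smooth interpolation inequality of [8], applied to $\varphi$.

**Lemma 1.** For $u,\Delta\in\mathbb R^{Nn}$ put
$$
\begin{aligned}
e&=\nabla\varphi(u+\Delta)-\nabla\varphi(u)-c\Delta,\\
\tau&=\varphi(u+\Delta)-\varphi(u)-\tfrac12\langle\nabla\varphi(u)+\nabla\varphi(u+\Delta),\Delta\rangle .
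\end{aligned}
$$
Then
$$|\tau|\le\frac{w^2\|\Delta\|^2-\|e\|^2}{4w}. \tag{4}$$

*Proof.* We have $\varphi=2h^*-\frac12\|\cdot\|^2$, where $h=f/\rho+\frac12\|\cdot\|^2$ and $h^*$ is its conjugate. The function $h^*$ has curvature in $[\frac\rho{\rho+L},\frac\rho{\rho+\mu}]$. So $\psi=\varphi-\frac c2\|\cdot\|^2$ has curvature in $[-w,w]$.

Both functions $\frac w2\|\cdot\|^2\pm\psi$ are therefore convex and $2w$-smooth. Their Bregman distances from $u$ to $u+\Delta$ are at least $\|w\Delta\pm e\|^2/(4w)$. This reads
$$\tfrac w2\|\Delta\|^2\pm\big(\tau+\tfrac12\langle e,\Delta\rangle\big)\ge\frac{\|w\Delta\pm e\|^2}{4w},$$
which is (4). ∎

## 3 A Lyapunov Function for All Hessian Approximations

Let
$$\mathcal L=f(x)+\lambda^\top(x-\mathbf z)+\tfrac\rho2\|x-\mathbf z\|^2$$
be the augmented Lagrangian after the local solves. Completing the square gives
$$\Psi(u):=\tfrac12u^\top Su-\varphi(u)=\tfrac2\rho\mathcal L,\qquad r:=\nabla\Psi(u)=2(\mathbf z-x). \tag{5}$$
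The consensus QP is a Newton-type step on $\Psi$.

**Lemma 2.** With $\Delta=u^+-u$, iteration (2) satisfies
$$\Delta=(I+B/\rho)(\mathbf z^+-x),\qquad\big(S-\gamma(B)\big)\Delta=-r. \tag{6}$$

*Proof.* Substituting $\lambda^+=B(x-\mathbf z^+)-g$ into $\Delta=\mathbf z^+-\lambda^+/\rho-x-g/\rho$ gives the first identity. Likewise,
$$S\Delta+r=Su^+-\nabla\varphi(u)=\mathbf z^++\lambda^+/\rho-x+g/\rho=(I-B/\rho)(\mathbf z^+-x)=\gamma(B)\Delta .\qquad∎$$

We define the *window*
$$\mathcal W=(\beta_-,\beta_+),\qquad\beta_-=\frac{\rho L}{L+2\rho},\qquad\beta_+=\rho+2\mu .$$
Direct computation gives
$$2\gamma(\beta_-)-c=1-w,\qquad2\gamma(\beta_+)-c=-(1-w),\qquad1-w=\frac{\rho^2+2\mu\rho+\mu L}{(\rho+\mu)(\rho+L)}. \tag{7}$$
Thus $\mathcal W\neq\emptyset$ exactly when $w<1$. This always holds for $\mu\ge0$. For $\mu=-m<0$ it means $\rho>m+\sqrt{m^2+mL}$.

Our Lyapunov function is
$$\mathscr V=R+\frac c\rho(\mathcal L-F_*). \tag{8}$$

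**Lemma 3.** Let $\mathcal W\ne\emptyset$. Then $\mathscr V\ge0$. If $\mu>0$, then $K_1R\le\mathscr V\le K_2R$ for constants $K_1,K_2>0$ that depend only on $\mu,L,\rho$.

*Proof.* See Appendix A. ∎

**Lemma 4.** Let $\mathcal W\ne\emptyset$. Every round of (2) satisfies
$$4(\mathscr V^+-\mathscr V)\le-\Big(1-w-\|2\gamma(B)-cI\|\Big)\,\|\Delta\|\,\big(\|\Delta\|+\|e\|\big), \tag{9}$$
where $e$ is as in Lemma 1, so that $\|e\|\le w\|\Delta\|$.

*Proof.* See Appendix B. ∎

The matrices enter (9) only through a spectral norm. They need not commute with $S$, with each other, or with the true Hessians.

## 4 Convergence Analysis

The analysis has three parts: arbitrary matrices (Subsection 4.1), exact Hessians (Subsection 4.2), and the reduced method (Subsection 4.3).

### 4.1 Global Convergence inside the Window

**Theorem 1.** Let $[\beta_1,\beta_2]\subset\mathcal W$, and suppose $\beta_1I\preceq B_i^k\preceq\beta_2I$ for all $i$ and $k$. Put
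$$\sigma=2\min\{\gamma(\beta_-)-\gamma(\beta_1),\ \gamma(\beta_2)-\gamma(\beta_+)\}>0.$$
Then, from every initial point,
$$\mathscr V_{k+1}\le\mathscr V_k-\frac\sigma4R_k,\qquad\sum_{k\ge0}R_k\le\frac{4\mathscr V_0}\sigma,\qquad\min_{k<T}\|\nabla F(z^k)\|^2\le\frac{4N(L+\rho)^2\mathscr V_0}{\sigma T}.$$
Every cluster point of $(z^k)$ is stationary for $F$. If $\mu>0$, then $(z^k,\lambda^k)$ converges R-linearly to the primal-dual solution.

*Proof.* By (7), $\|2\gamma(B)-cI\|\le1-w-\sigma$. Lemma 4 then gives
$$\mathscr V^+\le\mathscr V-\tfrac\sigma4\|\Delta\|^2. \tag{10}$$
Since $\|\gamma(B)\|<1$, equations (5) and (6) give $R=\|r\|^2/4\le\|\Delta\|^2$. Now sum over $k$, and use $\mathscr V\ge0$ and (3). If $\mu>0$, Lemma 3 yields $\mathscr V^+\le(1-\frac\sigma{4K_2})\mathscr V$. The last claim follows from (3) and strong convexity. ∎

In particular, Consensus BFGS ALADIN becomes globally convergent once the eigenvalues of the matrices used in (2) are clipped to $[\beta_1,\beta_2]$. Agent and master can clip in the same way, so no extra communication is needed.

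The window cannot be enlarged, not even by its endpoints.

**Theorem 2.** Let $\beta>0$ and $\beta\notin\mathcal W$. There are scalar quadratics $f_i$ satisfying Assumption 1, with $F$ strongly convex, and an initial point such that $R_k\not\to0$ when $B_i^k=\beta$ for all $i,k$.

*Proof.* See Appendix C. ∎

Hence a compact interval of positive eigenvalues is safe for the whole problem class if and only if it lies in $\mathcal W$. Constant scalars on quadratic problems are already the worst case.

**Remark 1.** The descent and summability statements of Theorem 1 use only that $P$ is an orthogonal projector. They also hold for typical ALADIN [1, Algorithm 2] with a coupling constraint $\sum_iA_ix_i=b$ and a feasible start. After a translation, $P$ projects onto $\ker[A_1\cdots A_N]$, and $F_*$ is the constrained infimum.

### 4.2 Exact Hessians

In this subsection the $f_i$ are twice continuously differentiable.

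**Corollary 1.** Let $\mu>0$ and $B_i^k=\nabla^2f_i(x_i^k)$. If
$$L-2\mu<\rho\qquad\text{and}\qquad\rho(L-2\mu)<\mu L, \tag{11}$$
then C-ALADIN converges from every initial point. If either inequality is strictly reversed, it has a cycle of period two on some problem with $N=2$ and $n=1$.

Consequently, if $L/\mu<4$, then $\rho=\sqrt{\mu L}$ guarantees global convergence. If $L/\mu>4$, no value of $\rho$ does.

*Proof.* See Appendix C. ∎

ALADIN interpolates between a dual Newton method ($\rho\to0$) and sequential quadratic programming ($\rho\to\infty$) [1], [2]. In both limits the critical condition number in (11) is $2$. The best intermediate penalty squares it.

For general problems, the window serves as a fallback. The test in Algorithm 1 follows the blind updates of [9].

> **Algorithm 1: Windowed Consensus ALADIN**
>
> **Initialization:** Choose $[\beta_1,\beta_2]\subset\mathcal W$ and $\nu>0$. Set $\bar R=\infty$.
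>
> **Repeat:**
> 1. The agents compute $x_i^k$ and $g_i^k$ by (2).
> 2. If $R_k\le\bar R/2$ and $\sum_i\nabla^2f_i(x_i^k)\succeq\nu I$, set $B_i^k=\nabla^2f_i(x_i^k)$ and $\bar R=R_k$ (a *Newton round*). Otherwise take any $B_i^k$ with spectra in $[\beta_1,\beta_2]$.
> 3. Update $z^{k+1}$ and $\lambda^{k+1}$ by (2).

**Theorem 3.** From every initial point, Algorithm 1 satisfies $\sum_kR_k<\infty$. Suppose that $(z^k)$ has a cluster point $z^*$ with $\nabla^2F(z^*)\succ\nu I$, and that the $\nabla^2f_i$ are Lipschitz near $z^*$. Then $z^k\to z^*$, all late rounds are Newton rounds, and $R_{k+1}=O(R_k^2)$.

*Proof.* See Appendix D. ∎

The individual Hessians $\nabla^2f_i(z^*)$ may be indefinite here.

### 4.3 Reduced Consensus ALADIN in the Non-convex Case

The value $\rho$ belongs to $\mathcal W$ only if $\mu>0$. To describe what happens otherwise, write $x_i=\bar x+d_i$ with $\sum_id_i=0$, and define the *mirrored objective*
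$$\Phi(x)=f(x)+f(Sx)=\sum_i\big(f_i(\bar x+d_i)+f_i(\bar x-d_i)\big).$$
It equals $2F(\bar x)$ on the consensus subspace, and it does not depend on $\rho$.

**Theorem 4.** Let $\mu\le0$ and $B_i^k=\rho I$.

a) An orbit satisfies $u^2=u^0$ if and only if $\nabla\Phi(x^0)=0$. In that case $x^1=Sx^0$.

b) If $\rho^2+\mu L>0$ and $\Phi$ is bounded below, then every orbit satisfies
$$\sum_{k\ge0}\Big(\|u^{k+2}-u^k\|^2+\|x^{k+1}-Sx^k\|^2+\|\nabla\Phi(x^k)\|^2\Big)<\infty .$$
If $\rho^2+\mu L\le0$, this fails on a problem with strongly convex $\Phi$.

c) Let $\rho>L$ and $f_i\in C^2$. The cycle through a stationary point of $\Phi$ with $\nabla^2\Phi\succ0$ is locally attracting. For almost every $u^0$, the sequence $x^{2k}$ does not converge to a stationary point at which $\nabla^2\Phi$ has a negative eigenvalue.

*Proof.* See Appendix E. ∎

The method thus treats the disagreements $d_i$ as decision variables. It leaves consensus when disagreement lowers $\Phi$ to second order.

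**Corollary 2.** In the setting of Theorem 4 c), let $\nabla F(z^*)=0$ and $H_i=\nabla^2f_i(z^*)$. Suppose
$$\sum_id_i^\top H_id_i<0\quad\text{for some } d \text{ with }\sum_id_i=0. \tag{12}$$
Then, for almost every initial point, $(z^k,\lambda^k)$ does not converge to the primal-dual pair at $z^*$. Condition (12) holds whenever the $H_i$ have more than $n$ negative eigenvalues in total.

*Proof.* Let $H=\operatorname{diag}(H_i)$. Since $Sd=-d$, we have $d^\top\nabla^2\Phi(\mathbf z^*)d=2d^\top Hd<0$. Also $\nabla\Phi(\mathbf z^*)=2P\nabla f(\mathbf z^*)=0$. So Theorem 4 c) applies. The subspace $\sum_id_i=0$ has codimension $n$, so it meets every subspace of dimension greater than $n$ non-trivially. ∎

## 5 A Case Study

Take $n=1$, $N=3$ and
$$f_1(x)=f_2(x)=\cos x,\qquad f_3(x)=2\big(x-\tfrac12\big)^2 .$$
Then $\mu=-1$, $L=4$ and $F''\ge2$. The unique minimizer $z^*\approx0.888$ is the root of $2z-\sin z=1$ in $(0,1)$. Fix any $\rho>4$.

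*The solution is unstable for the reduced method.* We have $f_1''(z^*)=f_2''(z^*)<0$. By Corollary 2, almost no orbit converges to the primal-dual solution.

*A wrong model is stable.* Eliminating $d_3$ gives
$$\Phi=2\cos\bar x\,(\cos d_1+\cos d_2)+4\big(\bar x-\tfrac12\big)^2+4(d_1+d_2)^2.$$
Let $z^\circ\approx0.335$ be the root of $2z+\sin z=1$ in $(0,1)$. The point $(\bar x,d_1,d_2)=(z^\circ,\pi,-\pi)$ is stationary. Its Hessian is block diagonal, with the positive definite blocks $8+4\cos z^\circ$ and $2\cos z^\circ I+8\cdot\mathbf 1\mathbf 1^\top$.

Along this cycle $\sum_ig_i=0$, so $z=\bar x$. Hence $z^k\to z^\circ$ from an open set of initial points. The broadcast model converges, but its limit minimizes the objective in which both cosines have the opposite sign.

*The window repairs the method.* Here $\mathcal W=(\frac{2\rho}{\rho+2},\rho-2)$, which contains $2$. By Theorem 1, the choice $B_i=2$ gives $z^k\to z^*$ from every initial point, at the same cost per round.

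## 6 Related Work

Table 1 lists the global convergence results for ALADIN that we know of. Some of them allow non-smooth objectives, which we do not treat. The global results in [3]–[6] use $B_i$ also as the proximal metric, whereas we keep the weight $\rho$ of [1].

**Table 1. Global convergence results for ALADIN.**

| Result | Objectives | Matrices $B_i$ | Extra mechanism |
|---|---|---|---|
| [1], [3], [4], [5] | convex | constant | none |
| [6] | smooth, strongly convex | finitely many updates | objective test |
| [2] | non-convex | varying | line search |
| [7] | non-convex | optional updates | outer loop, merit test |
| Theorem 1 | smooth, non-convex | arbitrary in the window | none |
| Theorem 3 | smooth, non-convex | window or exact Hessians | residual test |

Reduced Consensus ALADIN is Peaceman–Rachford splitting, known in federated learning as FedSplit [10]. Li, Liu and Pong [11] analyze this splitting for non-convex problems by shifting a quadratic between the two terms, and they give an example of a two-cycle. Themelis and Patrinos [12] prove tight conditions when the second term is arbitrary. For $\mu\le0$, this shift combined with [12] covers one constant scalar $B_i=\beta I$ with $L<\beta<\rho+2\mu$. Theorem 1 handles unrelated matrices for all agents and rounds, on the full window.

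Our function $\Psi$ is a relative of the Douglas–Rachford envelope used in [12]. Newton-type methods based on that envelope use a line search [13]. At $\rho=\sqrt{\mu L}$, the condition $L/\mu<4$ reads $w<1/3$. The same constant appears in the analysis of Newton's method for absolute value equations [14].

The two-step energy in Appendix E comes from period-two theorems for symmetric networks [15], [16]. Those theorems assume a monotone nonlinearity, which corresponds to $\rho\ge L$ here. Theorem 4 goes below that range and identifies the cycles through $\Phi$. The local theorem of [5] assumes that every $\nabla^2f_i(z^*)$ is positive definite, which excludes (12).

## 7 Conclusion & Outlook

Full-step C-ALADIN tolerates arbitrary Hessian approximations exactly within the window $\mathcal W$. The proof rests on one Lyapunov function that serves all of them. On non-convex problems the reduced method lies outside the window and follows the mirrored objective.

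Our results assume exact local solves and common curvature bounds. Inexact solves and agent-specific windows remain open.

## References

[1] X. Du and J. Wang, "Consensus ALADIN: A framework for distributed optimization and its application in federated learning," arXiv:2306.05662, 2023.

[2] B. Houska, J. Frasch, and M. Diehl, "An augmented Lagrangian based algorithm for distributed nonconvex optimization," *SIAM J. Optim.*, vol. 26, 2016.

[3] B. Houska and Y. Jiang, "Distributed optimization and control with ALADIN," in *Recent Advances in Model Predictive Control*, 2021.

[4] X. Du and J. Wang, "Distributed consensus optimization with Consensus ALADIN," in *Proc. American Control Conference*, 2025.

[5] X. Du, J. Wang, K. H. Johansson, and A. I. Rikos, "Distributed and decentralized optimization algorithms via Consensus ALADIN," arXiv:2605.20638, 2026.

[6] X. Du, S. Wu, K. H. Johansson, and A. I. Rikos, "A global convergence analysis of Consensus ALADIN for convex optimization," arXiv:2606.08112, 2026.

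[7] X. Du, J. Wang, X. Zhou, and Y. Mao, "A bi-level globalization strategy for non-convex Consensus ADMM and ALADIN," arXiv:2309.02660, 2023.

[8] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Exact worst-case performance of first-order methods for composite convex optimization," *SIAM J. Optim.*, vol. 27, 2017.

[9] A. Themelis and P. Patrinos, "SuperMann: A superlinearly convergent algorithm for finding fixed points of nonexpansive operators," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[10] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," in *NeurIPS*, 2020.

[11] G. Li, T. Liu, and T. K. Pong, "Peaceman–Rachford splitting for a class of nonconvex optimization problems," *Comput. Optim. Appl.*, vol. 68, 2017.

[12] A. Themelis and P. Patrinos, "Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results," *SIAM J. Optim.*, vol. 30, 2020.

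[13] A. Themelis, L. Stella, and P. Patrinos, "Douglas–Rachford splitting and ADMM for nonconvex optimization: Accelerated and Newton-type linesearch algorithms," *Comput. Optim. Appl.*, vol. 82, 2022.

[14] J. Y. Bello Cruz, O. P. Ferreira, and L. F. Prudente, "On the global convergence of the inexact semi-smooth Newton method for absolute value equation," *Comput. Optim. Appl.*, vol. 65, 2016.

[15] E. Goles and J. Olivos, "Periodic behaviour of generalized threshold functions," *Discrete Math.*, vol. 30, 1980.

[16] C. M. Marcus and R. M. Westervelt, "Dynamics of iterated-map neural networks," *Phys. Rev. A*, vol. 40, 1989.

[17] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

## Appendix A: Proof of Lemma 3

Since $\lambda=\rho(\mathbf z-x)-g$, we have
$$\mathcal L=f(x)+\langle g,\mathbf z-x\rangle-\tfrac\rho2R .$$
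The upper curvature bound gives
$$\mathcal L-F_*\ge F(z)-F_*-\tfrac{L+\rho}2R\ge-\tfrac{L+\rho}2R. \tag{13}$$

Now let $\mu>0$, and let $z^*$ minimize $F$. The lower curvature bound gives
$$\mathcal L-F_*\le\langle g,\mathbf z-\mathbf z^*\rangle-\tfrac\mu2\|x-\mathbf z^*\|^2-\tfrac\rho2R.$$
Because $\lambda$ is orthogonal to the consensus subspace,
$$\langle g,\mathbf z-\mathbf z^*\rangle=\rho R+\rho\langle\mathbf z-x,x-\mathbf z^*\rangle\le\rho R+\tfrac{\rho^2}{2\mu}R+\tfrac\mu2\|x-\mathbf z^*\|^2 .$$
Therefore
$$\mathcal L-F_*\le\frac{\rho(\rho+\mu)}{2\mu}R. \tag{14}$$

If $c\ge0$, insert (13) into (8). If $c<0$, then $\mu>0$, and we insert (14). The results are, respectively,
$$\mathscr V\ge\frac{\rho^2+2\mu\rho+\mu L}{2\rho(\rho+\mu)}R\qquad\text{and}\qquad\mathscr V\ge\frac{\rho^2+2\mu\rho+\mu L}{2\mu(\rho+L)}R .$$
Both coefficients are positive by (7). For $\mu>0$, inequalities (13) and (14) bound $|\mathcal L-F_*|$ by a multiple of $R$, which gives $K_2$. ∎

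## Appendix B: Proof of Lemma 4

Put $G=2\gamma(B)-cI$. The definition of $e$ and Lemma 2 give
$$r^+-r=S\Delta-c\Delta-e,\qquad r^++r=G\Delta-S\Delta-e .$$
The trapezoidal rule is exact for $\frac12u^\top Su$, so
$$\Psi(u^+)-\Psi(u)=\tfrac12\langle r^++r,\Delta\rangle-\tau.$$
By (5), $4\mathscr V=\|r\|^2+2c\Psi(u)$ up to a constant. The weight $2c$ cancels the term $c\Delta$:
$$
\begin{aligned}
4(\mathscr V^+-\mathscr V)&=\langle r^++r,\ r^+-r+c\Delta\rangle-2c\tau\\
&=\langle G\Delta-S\Delta-e,\ S\Delta-e\rangle-2c\tau\\
&=\langle G\Delta,S\Delta-e\rangle-\big(\|\Delta\|^2-\|e\|^2\big)-2c\tau .
\end{aligned}
$$
Write $\delta=\|\Delta\|$ and $\varepsilon=\|e\|$. By (4), $\varepsilon\le w\delta$. We bound the three parts separately.

*Part 1.* $\langle G\Delta,S\Delta-e\rangle\le\|G\|\,\delta(\delta+\varepsilon)$.

*Part 2.* $-(\delta^2-\varepsilon^2)=(\varepsilon-\delta)(\delta+\varepsilon)$.

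*Part 3.* We have $c-w=\gamma(L)<1$ and $c+w=\gamma(\mu)>-1$, so $|c|\le1+w$. Since $w<1$,
$$2w(\delta+\varepsilon)-(1+w)(w\delta+\varepsilon)=(1-w)(w\delta-\varepsilon)\ge0 .$$
Together with (4), this gives
$$2|c\tau|\le\frac{(1+w)(w\delta+\varepsilon)(w\delta-\varepsilon)}{2w}\le(w\delta-\varepsilon)(\delta+\varepsilon).$$

The three bounds add up to $(\|G\|-1+w)\,\delta(\delta+\varepsilon)$, which is (9). ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

*Theorem 2.* For $f_i(x)=h_ix^2/2$ we have $(\nabla\varphi(u))_i=\gamma(h_i)u_i$. Since $|\gamma(\beta)|<1$, equation (6) determines $\Delta$ uniquely.

If $\beta\le\beta_-$, take all $h_i=L$ and $u^0=(1,\dots,1)$. Along the orbit $Su=u$, and
$$u^+=\frac{\gamma(L)-\gamma(\beta)}{1-\gamma(\beta)}\,u,\qquad r=(1-\gamma(L))u .$$
By (7), $2\gamma(\beta)\ge1+\gamma(L)$, so the multiplier of $u$ is at most $-1$.

If $\beta\ge\beta_+$, take $h_1=h_2=\mu$ and $h_i=L$ for $i\ge3$, with $N$ so large that $2\mu+(N-2)L>0$. Take $u^0=(1,-1,0,\dots,0)$. Along the orbit $Su=-u$, and
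$$u^+=\frac{\gamma(\beta)-\gamma(\mu)}{1+\gamma(\beta)}\,u,\qquad r=-(1+\gamma(\mu))u .$$
By (7), $2\gamma(\beta)\le\gamma(\mu)-1$, so the multiplier is again at most $-1$.

In both cases $R_k\ge R_0>0$. ∎

*Corollary 1.* Condition (11) says exactly that $[\mu,L]\subset\mathcal W$, so Theorem 1 gives convergence.

For the cycles, let $h\in(\mu,L)$ and $\beta\in\{\mu,L\}$. Choose a smooth even function with values in $[\mu,L]$ that has mean $h$ on $[0,1]$ and value $\beta$ at $1$. Integrating twice gives an even function $f_1=f_2$ with $f_1'(\pm1)=\pm h$ and $f_1''(\pm1)=\beta$.

- Suppose $\rho(L-2\mu)>\mu L$. The function $h\mapsto\rho h/(h+2\rho)$ is below $\mu$ at $h=\mu$ and above $\mu$ at $h=L$. Choose $h$ where it equals $\mu$, and take $\beta=\mu$. Start at $x=(1,1)$, so that $u_i=1+h/\rho$. Then $\lambda^+=0$ and $z^+=1-h/\mu=-(1+h/\rho)$.
- Suppose $\rho<L-2\mu$. Take $h=(L-\rho)/2$ and $\beta=L$. Start at $x=(1,-1)$. Then $z^+=0$ and $\lambda_1^+=-\lambda_2^+=L-h=\rho+h$.

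In both cases $u^+=-u\neq0$, and by symmetry the orbit has period two.

For $\rho=\sqrt{\mu L}$, both inequalities in (11) read $L-2\mu<\sqrt{\mu L}$, which is equivalent to $L/\mu<4$. If $L/\mu>4$ and $\rho\ge L-2\mu$, then $\rho(L-2\mu)\ge(L-2\mu)^2>\mu L$. So one inequality is strictly reversed for every $\rho$. ∎

## Appendix D: Proof of Theorem 3

Constants in $O(\cdot)$ do not depend on $k$. Since $\sum_ig_i=\rho\sum_i(z-x_i)$, we have
$$z^+-z=\Big(\sum_iB_i\Big)^{-1}\sum_i(B_i+\rho I)(x_i-z).$$
In a Newton round $\sum_iB_i\succeq\nu I$ and $\mu I\preceq B_i\preceq LI$. Hence (6) gives $\|\Delta\|^2=O(R)$, and (9) gives $\mathscr V^+\le\mathscr V+O(R)$.

The residual at least halves from one Newton round to the next. So $R_k$, $\|\Delta_k\|^2$ and the increases of $\mathscr V$ are summable over the Newton rounds. All other rounds satisfy (10) and $R_k\le\|\Delta_k\|^2$. Since $\mathscr V\ge0$, both $\sum_k\|\Delta_k\|^2$ and $\sum_kR_k$ are finite.

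By (3), all cluster points of $(z^k)$ are stationary. Since $\nabla^2F(z^*)\succ0$, the point $z^*$ is isolated among them. We also have $z^{k+1}-z^k\to0$. If $z^k$ did not converge to $z^*$, it would visit arbitrarily small compact shells around $z^*$ infinitely often, and each would contain another cluster point. Hence $z^k\to z^*$ and $x_i^k\to z^*$, so the Hessian test holds for all large $k$.

If some $R_k$ vanishes, the iteration stays fixed and the claims are immediate. Otherwise $R_k\to0$ forces infinitely many Newton rounds. In such a round $S-\gamma(B)=\nabla^2\Psi(u)$, and this Hessian is Lipschitz near the limit of $u^k$. By (6), a late Newton round therefore satisfies
$$\|r^+\|=\|r^+-r-\nabla^2\Psi(u)\Delta\|=O(\|\Delta\|^2)=O(R).$$
Thus $R_{k+1}=O(R_k^2)$, which is at most $R_k/2$ for large $k$. The next round is then a Newton round as well, and induction completes the proof. ∎

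## Appendix E: Proof of Theorem 4

Here $\gamma(B)=0$, so (6) reads $u^{k+1}=S\nabla\varphi(u^k)$. Let $\tilde f=f\circ S$, which also has curvature in $[\mu,L]$. Put
$$s_k=Sx^{k+1}-x^k,\qquad\tilde g^k=Sg^{k+1}=\nabla\tilde f(x^k+s_k),\qquad D_k=u^{k+2}-u^k .$$

**a)** The identity $Su^{k+1}=x^k-g^k/\rho$ gives $g^k+\tilde g^k=-\rho s_k$. Since $u^{k+2}=x^k+s_k-\tilde g^k/\rho$, we get $D_k=2s_k$. Furthermore,
$$-\nabla\Phi(x^k)=\rho s_k+\nabla\tilde f(x^k+s_k)-\nabla\tilde f(x^k),$$
and hence
$$(\rho+\mu)\|s_k\|\le\|\nabla\Phi(x^k)\|\le(\rho+L)\|s_k\|. \tag{15}$$
So $D_0$, $s_0$ and $\nabla\Phi(x^0)$ vanish together.

**b)** It suffices to show $\sum_k\|s_k\|^2<\infty$. If $L<\rho$, replace $L$ by $\rho$. The hypotheses remain valid because $\rho^2+\mu\rho>0$. We may thus assume $\gamma(L)\le0$, so that $0<c\le w$. Define
$$E_k=\langle u^k,Su^{k+1}\rangle-\varphi(u^k)-\varphi(u^{k+1}).$$

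*Descent.* Apply Lemma 1 at $u^k$ with increment $D_k$. Then $e=SD_{k+1}-cD_k$, and
$$E_{k+1}-E_k=\langle\nabla\varphi(u^k),D_k\rangle-\varphi(u^{k+2})+\varphi(u^k)=-\tfrac12\langle SD_{k+1},D_k\rangle-\tau .$$
Let $q=w^2-c^2$. The numerator in (4) is non-negative and $c\le w$, so
$$|\tau|\le\frac{w^2\|D_k\|^2-\|e\|^2}{4c}=\frac{q\|D_k\|^2-\|D_{k+1}\|^2}{4c}+\tfrac12\langle SD_{k+1},D_k\rangle .$$
Consequently $\mathcal E_k=E_k+\|s_k\|^2/c$ satisfies
$$\mathcal E_{k+1}\le\mathcal E_k-\frac{1-q}c\|s_k\|^2,\qquad1-q=\frac{2(\rho^2+\mu L)}{(\rho+\mu)(\rho+L)}>0. \tag{16}$$

*Lower bound.* We have $\varphi(u^k)=\frac12\|u^k\|^2-\frac2\rho f(x^k)-\|g^k\|^2/\rho^2$ and $u^k-Su^{k+1}=2g^k/\rho$. Substitution gives
$$\tfrac\rho2E_k=f(x^k)+\tilde f(x^k+s_k)+\tfrac12\langle g^k-\tilde g^k,s_k\rangle .$$
Let $y=x^k+(\frac12+\frac\rho{2L})s_k$. Bound $f(y)$ from $x^k$ and $\tilde f(y)$ from $x^k+s_k$ by the upper curvature bound. Using $g^k+\tilde g^k=-\rho s_k$, we obtain
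$$\Phi(y)\le\tfrac\rho2E_k+\frac{L^2-\rho^2}{4L}\|s_k\|^2 .$$
Moreover,
$$\frac\rho{2c}-\frac{L^2-\rho^2}{4L}=\frac{(\rho+L)^2(\rho^2+\mu L)}{4L(\rho^2-\mu L)}>0 .$$
Hence $\frac\rho2\mathcal E_k\ge\inf\Phi$, and summing (16) proves the claim.

*Sharpness.* Let $\rho^2+\mu L\le0$. Take $N=2$, $f_1=\mu x^2/2$ and $f_2=Lx^2/2$. Since $\rho>|\mu|$, we have $L\ge\rho^2/|\mu|>|\mu|$. So $\Phi=\frac{\mu+L}2\|x\|^2$ is strongly convex. The reflection $S$ swaps the two coordinates, so $u^{k+2}=\gamma(\mu)\gamma(L)u^k=-qu^k$ with $q\ge1$. Thus $D_k\not\to0$ whenever $u^0\neq0$.

**c)** The two-round map $\mathcal T(u)=S\nabla\varphi(S\nabla\varphi(u))$ is $C^1$. Since $\rho>L$, the matrix $\nabla^2\varphi(u)=\gamma(\nabla^2f(x))$ is positive definite. So the Jacobian of $\mathcal T$ is everywhere invertible.

Let $x^*$ be stationary for $\Phi$. By a), $u^*=x^*+\nabla f(x^*)/\rho$ is a fixed point of $\mathcal T$. The Jacobian there is $\gamma(\tilde H)\gamma(H)$, where $H=\nabla^2f(x^*)$ and $\tilde H=\nabla^2\tilde f(x^*)$. As a product of two positive definite matrices, it has real positive eigenvalues. They are all below $1$ (respectively, at most $1$) exactly when
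$$\gamma(\tilde H)^{-1}-\gamma(H)=2\rho\big[(\rho I-\tilde H)^{-1}-(\rho I+H)^{-1}\big]$$
is positive definite (respectively, positive semidefinite). Inversion reverses the order of positive definite matrices. So this is equivalent to the same property of $H+\tilde H=\nabla^2\Phi(x^*)$.

If $\nabla^2\Phi(x^*)\succ0$, the spectral radius is below $1$ and the cycle attracts. If $\nabla^2\Phi(x^*)$ has a negative eigenvalue, the Jacobian has an eigenvalue above $1$.

We now use [17, Theorem 2]. It states that, for a $C^1$ map with everywhere invertible Jacobian, the initial points converging to fixed points with an eigenvalue of modulus above $1$ form a null set. Since $x^{2k}\to x^*$ implies $u^{2k}\to u^*$, the proof is complete. ∎
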